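# A Short Proof of Logarithmic Regret for Distributed Learning under Imperfect Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $M$ secondary users sharing $N>M$ independent Bernoulli channels with unknown means. Sensing is imperfect, users exchange no information, and each transmitter must stay on the same channel as its receiver. For users with pre-agreed indices and distinct best channels, Liu, Zhao and Krishnamachari showed that the optimal system regret is logarithmic in time and is attained by a fair policy. We give a short, self-contained proof in the same model. In each slot, every user has a rotating home channel that no other user enters, whatever the users have learned. Acknowledgements received at home are therefore unbiased, and the upper bound reduces to the elementary analysis of a single-user index policy. The policy is deterministic and sends no control messages. Its regret bound holds at every horizon, and the users' regrets differ by a bounded amount. A variant keeps logarithmic regret and fairness when channel means are tied.

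## I. INTRODUCTION

In a cognitive radio network, secondary users look for channels that the primary network leaves idle. In each slot, a secondary transmitter senses one channel and transmits if the channel appears idle. Its receiver returns an acknowledgement (ACK) if the packet arrives. The idle probabilities must be learned, and the cost of learning is the system regret: the expected loss of throughput against a collision-free schedule on the best channels.

The difficulty is that a transmitter and its receiver must make the same decisions without a control channel. Detection outcomes are unaffected by other users, but only the transmitter sees them. Both ends see the ACKs, but collisions bias them. A good channel can look bad merely because another user also favors it.

Liu, Zhao and Krishnamachari [1] proved that the optimal regret is nevertheless logarithmic. Their transmitters learn an ordered list of the $M$ best channels by nested Lai–Robbins tests and send changes of this list to their receivers. The analysis needs an induction over ranks, three error counts for each rank, and control of the delays in updating and delivering the list.

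In this paper, we remove the need for all of these steps. We assign the users distinct, rotating *home* channels and impose one rule: **a user may leave its home only for a channel that is currently nobody's home.** A user at home is then always alone, so its ACKs there are unbiased and known to both ends. Each user learns an unordered set of $M$ channels from these ACKs as if the other users did not exist. The upper bound consists of this observation and one application of Hoeffding's inequality.

We prove the main theorem of [1] in full, including the lower bound and fairness (Theorems 1–3 and Lemma 1 there). As in [1], the users have pre-agreed indices, and the lower bound concerns policies whose regret is subpolynomial for all admissible parameters. The result concerns the order of the regret, and we do not optimize its leading constant.

**Related Work.** Under perfect sensing, logarithmic regret was obtained for distributed users in [2–4]. The imperfect sensing model of [1] was studied further in [5]. Learning only from collision-free slots is an idea from [1, Sec. VI] and [6]. There the slots are set aside for exploration in advance. This gives $O(\sqrt T)$ regret in [1], and logarithmic regret in [6] when a bound on the gaps is known. Our collision-free slots cost nothing once the users have selected the right channels, so their number need not be tuned.

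Later work treats players who observe only their own rewards; see the survey [7]. The shortest proof of logarithmic regret that we know in that setting is due to Lugosi and Mehrabian [8, Theorem 1]. Their policy has four phases: random exploration with a correction for collisions, waiting for slower players, musical chairs, and exploitation. It needs no user indices, and its bound has a better worst-case dependence on $M$ and $N$ than ours. It uses the horizon and randomization, so applying it here would require restarts and a random seed shared by each transmitter and receiver. Our proof has no phases, stopping rules, collision probabilities or restarts.

The closest construction is the collision-robust coloring of Bubeck, Budzinski and Sellke [9, Sec. 2.4]. Our map from homes to selected channels is the parent-to-child step of that coloring. They combine it with a randomized partition of the parameter space to avoid all collisions with high probability, and Liu and Sellke [10] obtain gap-dependent $O(\log^2T)$ bounds along these lines. We allow collisions away from home and ignore those observations, which makes the partition unnecessary.

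The single-user tools are classical. The index and its analysis follow Auer, Cesa-Bianchi and Fischer [11]. The lower bound is the change of measure of [12, 13], in the short form given in [14]. We write out both arguments.

**Notation.** As in [1], let $k\oslash l=((k-1)\bmod l)+1$. Logarithms are natural, and
$$I(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
We use three textbook facts.

- *Hoeffding's inequality:* the average of $\ell$ i.i.d. variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2\ell x^2}$.
- *Chain rule:* the Kullback–Leibler divergence $D(P\|P')$ between two laws of a finite sequence is the sum of the $P$-expected conditional divergences of its terms.
- *Data processing:* $D(P\|P')\ge I(P(F),P'(F))$ for every event $F$.

## II. NETWORK MODEL

There are $N$ channels and $M$ users, where $1\le M<N$. In each slot, channel $n$ is idle with unknown probability $\theta_n\in(0,1)$, independently across channels and slots. Each user is a transmitter–receiver pair that knows $M$, $N$, the slot number and its own index $i\in\{1,\dots,M\}$. The index is the predetermined offset of [1].

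Each transmitter senses one channel per slot and transmits if it detects the channel as idle. The detector has false alarm probability $\epsilon<1$ and miss detection probability $\delta$. Setting $\delta$ to the collision probability allowed by the primary network meets the primary constraint under every channel selection policy.

Given the sensing actions and the states of the sensed channels, the detection outcomes are independent of the past. Their conditional law depends neither on time nor on the $\theta_n$, and it is symmetric in the users.

A transmission succeeds if the channel is idle and no other user transmits on it. Exactly the successful transmissions are acknowledged, and ACKs are error-free. Thus a user alone on channel $n$ receives an ACK with probability
$$\mu_n=(1-\epsilon)\theta_n .$$

## III. PROBLEM FORMULATION

Under a decentralized policy, each user chooses its channel from information common to its transmitter and receiver. Let $Y_i(t)$ indicate that user $i$ delivers a data packet in slot $t$. Control packets earn no reward.

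Write $\Theta=(\theta_1,\dots,\theta_N)$, and let $\sigma$ sort the means in nonincreasing order. Call $\Theta$ *admissible* if
$$\theta_{\sigma(1)}>\dots>\theta_{\sigma(M)}>\theta_{\sigma(M+1)}.$$
This is the distinctness used in [1]; we remove it in Sec. VI. Put
$$A^*=\{\sigma(1),\dots,\sigma(M)\},\qquad \Delta_n=\mu_{\sigma(M)}-\mu_n .$$
The local regret and the system regret of a policy $\pi$ are
$$R^\pi_{T,i}(\Theta)=\frac TM\sum_{n\in A^*}\mu_n-\mathbb E\sum_{t=1}^TY_i(t),\qquad R^\pi_T(\Theta)=\sum_{i=1}^MR^\pi_{T,i}(\Theta).$$
A policy is *uniformly good* if $R_T^\pi(\Theta)=o(T^c)$ for every $c>0$ and every admissible $\Theta$.

As in [1], the benchmark $T\sum_{n\in A^*}\mu_n$ is taken to be the largest expected reward attainable when $\Theta$ is known. Explicitly:

**(B)** However many users sense channel $n$, its expected reward in that slot is at most $\mu_n$.

If (B) failed, putting several users on one channel would beat the benchmark whenever the other channels are rarely idle. Condition (B) holds, for example, if users on the same channel obtain the same detection outcome, or if their detectors are independent and $\epsilon\le1/2$. We use it only for lower bounds.

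## IV. OPTIMAL ORDER OF THE SYSTEM REGRET

In this section, we state the main theorem and prove its lower bound. Define
$$L(\Theta)=\sum_{n:\Delta_n>0}\frac{\Delta_n}{I(\theta_n,\theta_{\sigma(M)})},\qquad U(\Theta)=8M^2N\sum_{n:\Delta_n>0}\frac1{\Delta_n^2}.$$
Both constants are finite and positive for admissible $\Theta$.

**Theorem 1.** *There is a decentralized policy $\pi^*$, depending on neither $T$ nor $\Theta$, such that for every admissible $\Theta$,*
$$L(\Theta)\le\liminf_{T\to\infty}\frac{R_T^{\pi^*}(\Theta)}{\log T}\le\limsup_{T\to\infty}\frac{R_T^{\pi^*}(\Theta)}{\log T}\le U(\Theta).$$
*The first inequality holds for every uniformly good policy. Hence the optimal order of the system regret is logarithmic.*

*Proof.* Theorem 2 in Sec. V gives a policy satisfying the upper bound. That policy is uniformly good, so the rest follows from Lemma 1. ∎

**Lemma 1.** *Every uniformly good policy $\pi$, even a centralized one, satisfies*
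$$\liminf_{T\to\infty}\frac{R_T^\pi(\Theta)}{\log T}\ge L(\Theta)\quad\text{for every admissible }\Theta .$$

*Proof.* Let $\tau_n$ count the slots up to $T$ in which some user senses channel $n$. If $C$ is the set of channels sensed in a slot, then $|C|\le M$, and the expected reward is at most $\sum_{n\in C}\mu_n$ by (B). Pairing each channel of $C\setminus A^*$ with a different channel of $A^*\setminus C$ gives
$$R_T^\pi(\Theta)\ge\sum_{n:\Delta_n>0}\Delta_n\,\mathbb E\tau_n. \tag{1}$$

Fix $n$ with $\Delta_n>0$. Form $\Theta'$ by raising $\theta_n$ to a value $\lambda>\theta_{\sigma(M)}$, close enough to $\theta_{\sigma(M)}$ that $\Theta'$ is admissible. Primes refer to this parameter. If $n\notin C$, we can add $n$ to $C$ when $|C|<M$, or substitute it for the worst channel of $C$ when $|C|=M$. Under $\Theta'$, either change gains at least $g=(1-\epsilon)(\lambda-\theta_{\sigma(M)})$. Therefore
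$$R_T^\pi(\Theta')\ge g\,\mathbb E'[T-\tau_n]. \tag{2}$$
Let $F=\{\tau_n\le T/2\}$ and $c\in(0,1)$. By (1), (2) and Markov's inequality, $P(F)\to1$, while $P'(F)\le T^{c-1}$ for large $T$.

Regard $P$ and $P'$ as laws of the history up to $T$, consisting of the policy's randomness, the actions, the states of the sensed channels, the detection outcomes and the ACKs. The only terms whose conditional laws differ are the revealed states of channel $n$. The chain rule and data processing give
$$I(\theta_n,\lambda)\,\mathbb E\tau_n=D(P\|P')\ge I(P(F),P'(F))\ge P(F)\log\frac1{P'(F)}-\log2, \tag{3}$$
where the last step bounds the binary entropy by $\log2$. Thus $\liminf_T\mathbb E\tau_n/\log T\ge(1-c)/I(\theta_n,\lambda)$. Let $c\downarrow0$ and $\lambda\downarrow\theta_{\sigma(M)}$, and apply (1). ∎

*Remark.* Lemma 1 of [1] concerns a central user who senses $M$ distinct channels and sees only detection outcomes and ACKs. A channel of mean $\theta$ then yields one of three observations, with probabilities $(1-\epsilon)\theta$, $\delta(1-\theta)$ and $\epsilon\theta+(1-\delta)(1-\theta)$. Let $G(\theta,\lambda)$ be the divergence between these laws for $\theta$ and $\lambda$; it is continuous on $(0,1)^2$. Leaving the states out of the history replaces $I(\theta_n,\lambda)$ by $G(\theta_n,\lambda)$ in (3). This recovers the exact constant of that lemma.

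## V. THE ORDER-OPTIMAL DECENTRALIZED POLICY

In this section, we construct $\pi^*$, bound its regret, and show that it is fair.

Divide time into rounds of $MN$ slots. Label the slots of a round, in a fixed order, by the pairs $(w,r)$ with $1\le w\le N$ and $1\le r\le M$. The *home* of user $i$ in slot $(w,r)$ is the channel
$$h_i(w,r)=\big(w+((i+r)\oslash M)\big)\oslash N .$$
The $M$ homes are distinct and fill the window
$$W_w=\{(w+1)\oslash N,\dots,(w+M)\oslash N\}.$$
So $w$ moves the window around the channels, and $r$ rotates the users within it. The policy is given in Fig. 1.

> **The Decentralized Policy $\pi^*$**
>
> Consider user $i$. Let $s_n(k)$ be the number of rounds before round $k$ in which it selected channel $n$. Let $\bar X_{n,s}$ be the average of its first $Ms$ records for that channel. In round $k$:
>
> 1. **Select** the set $A=A_i(k)$ of the $M$ channels with the largest indices
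> $$\bar X_{n,s_n(k)}+\sqrt{\frac{2\log k}{Ms_n(k)}}.$$
> The index is $+\infty$ if $s_n(k)=0$. Break ties by channel number.
> 2. **Sense**, in slot $(w,r)$, the home channel if it belongs to $A$. Otherwise the home is the $j$th smallest element of $W_w\setminus A$ for some $j$; sense the $j$th smallest element of $A\setminus W_w$.
> 3. **Record**, in each slot spent at home, a 1 for that channel if there is an ACK and a 0 otherwise. Discard all other observations.

*Fig. 1. The policy $\pi^*$. Step 2 is well defined because $|W_w\setminus A|=|A\setminus W_w|$.*

For example, let $M=2$ and $N=3$, and take a slot in which users 1 and 2 have homes 1 and 2. If both select $\{1,3\}$, user 1 stays at home and user 2 moves to channel 3. If user 1 selects $\{2,3\}$ instead, both move to channel 3. They may collide there, but neither records the outcome.

The actions of a user are deterministic functions of its index, the clock and its own ACKs. By induction on time, its transmitter and receiver always choose the same channel. No control packet is ever sent.

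**Theorem 2.** *If $\theta_{\sigma(M)}>\theta_{\sigma(M+1)}$, then for every $T\ge1$,*
$$R_T^{\pi^*}(\Theta)\le U(\Theta)\log T+2M^3N^2 .$$

The proof uses two lemmas. The first accounts for all interaction among the users.

**Lemma 2.** *Whatever sets the users select in a round, the following hold.*

*(a) Each user senses each of its selected channels at home in exactly $M$ slots, and is alone on the channel in those slots.*

*(b) If all users select the same set $A$, then in every slot each channel of $A$ is sensed by exactly one user.*

*Proof.* (a) For fixed $i$ and $r$, the map $w\mapsto h_i(w,r)$ is a permutation of the channels. Hence each channel is the home of user $i$ in exactly $M$ slots. Any other user is either at its own, different, home or outside the window.

(b) The users with homes in $A$ occupy $A\cap W_w$. Step 2 sends the others bijectively to $A\setminus W_w$. ∎

By part (a), each selection of channel $n$ gives the user $M$ fresh Bernoulli($\mu_n$) records, regardless of what the others select. What remains is a single-user estimate.

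**Lemma 3.** *If $\theta_{\sigma(M)}>\theta_{\sigma(M+1)}$, then for each user $i$ and each $K\ge1$,*
$$\mathbb E\,\big|\{k\le K:A_i(k)\ne A^*\}\big|\le\frac{8\log K}M\sum_{n\notin A^*}\frac1{\Delta_n^2}+2N .$$

*Proof.* The proof is in Appendix A. ∎

*Proof of Theorem 2.* Condition on the history at the start of a round. If every user selects $A^*$, each slot of the round has zero expected regret by Lemma 2(b). Otherwise each of its $MN$ slots has expected regret at most $M$. The first $T$ slots meet at most $T$ rounds, so
$$R_T^{\pi^*}(\Theta)\le M^2N\sum_{i=1}^M\mathbb E\,\big|\{k\le T:A_i(k)\ne A^*\}\big| .$$
Lemma 3 now gives the result. ∎

The rotation within the window makes the policy fair.

**Theorem 3.** *For every $\Theta$, $T$ and $i$,*
$$\Big|R^{\pi^*}_{T,i}(\Theta)-\frac1MR_T^{\pi^*}(\Theta)\Big|\le MN .$$
*In particular,*
$$\limsup_{T\to\infty}\frac{R^{\pi^*}_{T,i}(\Theta)}{\log T}=\frac1M\limsup_{T\to\infty}\frac{R^{\pi^*}_T(\Theta)}{\log T}.$$

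*Proof.* Reading $i$ and $r$ modulo $M$, we have $h_{i+1}(w,r-1)=h_i(w,r)$. Rename user $i$ as $i+1$ and, in every round, slot $(w,r)$ as $(w,r-1)$.

This renaming preserves the homes. It preserves the law of the states and detection outcomes, since slots are i.i.d. and the detectors are symmetric. It also preserves the policy, since all users select by the same rule, only at the start of a round, and without regard to the order of their records.

All users therefore have the same expected total reward at the end of each round. An unfinished round adds between $0$ and $MN$ to each user's reward. ∎

## VI. EXTENSION TO TIED MEANS AND GENERAL OBSERVATION MODELS

The proof of Theorem 1 does not depend on this section.

### A. Tied Means

If $\theta_{\sigma(M)}=\theta_{\sigma(M+1)}$, several sets of $M$ channels are *optimal*, meaning that they maximize the sum of the means. The users must then agree on one of them. We change only Step 1, borrowing the round-robin candidates of [12].

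Let $B_1,B_2,\dots$ be a fixed sequence that cycles through all sets of $M$ channels with period $Q=\binom NM$. In round $k$, a user assigns to channel $n$ the closed interval with center $\bar X_{n,s_n(k)}$ and radius
$$\rho_n(k)=\sqrt{\frac{2\log(2k)}{Ms_n(k)}}.$$
If $s_n(k)=0$, the interval is the whole line.

Call a set of $M$ channels *plausible* if no channel outside it has an interval lying strictly above the interval of a channel inside it. The $M$ channels with the largest upper endpoints always form a plausible set. Under the policy $\tilde\pi$, the user selects the first plausible set among $B_k,B_{k+1},\dots$.

**Theorem 4.** *For every $\Theta\in(0,1)^N$, the policy $\tilde\pi$ has regret $O(\log T)$, with a constant depending on $\Theta,\epsilon,M,N$, and satisfies the fairness bound of Theorem 3. The bound of Lemma 1 holds at every $\Theta\in(0,1)^N$ for policies that are uniformly good on all of $(0,1)^N$. That bound is positive whenever some $\theta_n<\theta_{\sigma(M)}$.*

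*Proof.* The proofs of Theorem 3 and Lemma 1 apply unchanged, except that $\Theta'$ need no longer be admissible.

Let $A^*(k)$ be the first optimal set among $B_k,B_{k+1},\dots$. It is the same for all users. As in the proof of Theorem 2, it suffices to show that each user has $A_i(k)\ne A^*(k)$ in an expected $O(\log K)$ rounds $k\le K$. Let $d$ be the least positive difference between two of the $\mu_n$, with $d=1$ if all are equal.

Suppose the event $E_k$ of Appendix A holds. In every round $j$ with $k/2\le j\le k$, all intervals contain their means, so every optimal set is plausible. In these rounds the user therefore selects $B_j$ whenever $B_j$ is optimal. Every channel $m$ with $\mu_m\ge\mu_{\sigma(M)}$ belongs to an optimal set, and hence $s_m(k)\ge\lfloor k/(2Q)\rfloor$. For such channels, $\rho_m(k)\le d/4$ once $k\ge k_0$, where $k_0$ depends only on $d,M,N$.

Suppose also that $k_0\le k\le K$ and $A_i(k)\ne A^*(k)$. Since $A^*(k)$ is plausible, $A_i(k)$ precedes it in the list and is not optimal. Let $n$ be a worst channel inside $A_i(k)$ and $m$ a best channel outside. Then $\mu_m\ge\mu_{\sigma(M)}$, and plausibility gives
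$$d\le\mu_m-\mu_n\le2\rho_m(k)+2\rho_n(k).$$
So $\rho_n(k)\ge d/4$, which implies $s_n(k)\le32\log(2K)/(Md^2)$.

The count $s_n$ increases in this round. There are thus at most $N\big(1+32\log(2K)/(Md^2)\big)$ such rounds. By (4) below, the rounds in which $k<k_0$ or $E_k$ fails add at most $k_0+N$ in expectation. ∎

### B. General Observation Models

Suppose arm $n$ offers rewards in $[0,1]$ with mean $\mu_n$, and the reward vectors are i.i.d. over time. A player alone on an arm receives and observes its reward. Colliding players receive arbitrary values in $[0,1]$ and make arbitrary observations.

Let Step 3 record the observed reward. The regret upper bounds in Theorems 2 and 4 then hold with the same proofs, the former when $\mu_{\sigma(M)}>\mu_{\sigma(M+1)}$. Indeed, no observation from a collision is recorded, and a slot still costs at most $M$.

For bounded rewards, this improves the $O(\sqrt T)$ regret bound of [1, Theorem 4] to $O(\log T)$. That theorem also covers unbounded rewards of finite variance, which we do not treat.

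## VII. CONCLUSION

We gave a short proof that, for users with pre-agreed indices, the optimal regret under imperfect sensing is logarithmic and can be shared fairly. Keeping users out of one another's home channels provides unbiased observations common to each transmitter and its receiver. Synchronization is then automatic, and the learning of each user can be analyzed separately.

## APPENDIX A. PROOF OF LEMMA 3

Fix a user. Whether a slot will produce a record for channel $n$ is decided before the slot begins. By Lemma 2(a), that record is Bernoulli($\mu_n$) given the entire past. The successive records for channel $n$ are therefore i.i.d., where we continue the sequence with independent Bernoulli($\mu_n$) variables if it terminates.

Define the event
$$E_k=\Big\{|\bar X_{n,s}-\mu_n|\le\sqrt{\tfrac{2\log k}{Ms}}\ \text{ for all }n\text{ and all }1\le s<k\Big\}.$$
By Hoeffding's inequality, each of these conditions fails with probability at most $2k^{-4}$. Hence
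$$\sum_{k\ge1}\Pr(E_k^c)\le2N\sum_{k\ge2}k^{-3}\le N. \tag{4}$$
This estimate does not depend on the selection rule in Step 1.

Suppose that $k\le K$, that $E_k$ holds, and that $A_i(k)\ne A^*$. Choose $n\in A_i(k)\setminus A^*$ and $m\in A^*\setminus A_i(k)$. The index of $n$ is at least that of $m$, which is at least $\mu_m\ge\mu_{\sigma(M)}$. So either $s_n(k)=0$ or
$$\mu_n+2\sqrt{\frac{2\log k}{Ms_n(k)}}\ge\mu_{\sigma(M)}.$$
In both cases, $s_n(k)\le8\log K/(M\Delta_n^2)$.

Charge the round to $n$. Since $s_n$ increases by one in every round charged to $n$, that channel is charged at most $1+8\log K/(M\Delta_n^2)$ times. Summing over $n\notin A^*$ and adding (4) proves the lemma. ∎
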